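# OPTIMAL DISTRIBUTED INFERENCE UNDER UNKNOWN DEPENDENCE BETWEEN THE NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ networked nodes that fit a strongly log-concave regression or classification model to streaming data. The known $1/(Ni)$ law for the KL divergence of diffusion after $i$ iterations requires uncorrelated gradient noise, and it can fail by a factor of order $N$ otherwise. We allow an unknown dependence between the nodes. We construct a strategy, with message size independent of $N$, under which every node attains the minimax constant of a centralized estimator that knows all the noise covariances. On a network of diameter $D$, this constant is reached to any fixed relative accuracy within $O(N+D^{4/5}(N\log N)^{2/5})$ iterations. We also show that $\Omega(N)$ iterations are necessary even for a centralized estimator that must learn the covariances. The transient time is therefore of optimal order whenever $D\le N^{3/4}/\sqrt{\log N}$.

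***Index Terms***— distributed inference, Kullback-Leibler divergence, correlated noise, statistical efficiency, transient time.

## 1. INTRODUCTION AND RELATED WORK

Regression and classification models are commonly trained by maximizing a likelihood. The quality of the fit can then be measured by the Kullback-Leibler (KL) divergence between the best model and the fitted one. When the data arrive at the nodes of a network, one wants to know how small this divergence can be made at each node, and how soon.

Towfic, Chen, and Sayed [1], [2] studied this question for the diffusion strategy with step-size $\mu/i$. Suppose the nodes share a Hessian with eigenpairs $(\lambda_m,\phi_m)$ and have mutually uncorrelated gradient noises with covariances $R_k$. In the fastest regime, $2\mu\min_m\lambda_m>1$, Theorem 1 of [1] gives an expected divergence asymptotic to $V_{\rm diff}/i$, where

$$V_{\rm diff}=\frac12\sum_{k=1}^Np_k^2\sum_{m=1}^M\frac{\lambda_m\mu^2}{2\lambda_m\mu-1}\,\phi_m^{\mathsf T}R_k\phi_m\tag{1}$$

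and $p$ is the Perron vector of the combination matrix.

In this work, we improve that result in three ways by means of a different strategy.

- The data at different nodes may be dependent, and their Hessians may differ. No noise statistics are known to the nodes.
- The constant (1) is replaced by the minimax constant.
- Under standard moment and smoothness conditions, the guarantee holds in finite time, uniformly over networks and dependence structures.

For uncorrelated nodes, efficient limiting covariances were obtained by Kar, Moura, and Poor [3] for linear models and by Kar and Moura [4] for exponential families. These are the closest earlier results, and we do not claim the limiting constant as new in that case. The central limit theorem of [5] permits correlation, but it concerns averaged gradients and does not exploit the correlation. The finite-time theory, including [6]–[8], obtains its $N$-fold speed-up from uncorrelated noise and does not identify the optimal constant.

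Under dependence, our target is the efficiency bound of the generalized method of moments [9], [10]. The divide-and-conquer and online estimators of [11], [12] reach this bound by forming the joint covariance matrix in one place. Here that matrix has order $N^2$ entries, so collecting it at a node of bounded degree takes order $N^2$ iterations. Learning linearly constrained minimum-variance weights by stochastic gradients goes back to Frost [13]. Distributed beamformers learn such weights from signals summed over a tree [14], and we borrow this way of communicating. That literature proves convergence to the centralized filter, rather than risk bounds in terms of $N$. To our knowledge, no earlier result gives the optimal constant under unknown dependence with short messages and a subquadratic transient time.

Our construction also uses one-step estimation [15], accelerated stochastic gradients with state-dependent noise [16]–[18], and preconditioning by a subsample or sketch [19], [20].

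**Notation.** We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, $|x|_W^2=x^{\mathsf T}Wx$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Symmetric matrices are compared in the positive semidefinite order. The operator $\mathrm{col}\{\cdot\}$ stacks blocks, and $\mathcal I=\mathrm{col}\{I_M,\dots,I_M\}\in\mathbb R^{NM\times M}$.

## 2. PROBLEM FORMULATION AND ASSUMPTIONS

There are $N\ge2$ nodes. At iteration $i$, node $k$ receives a sample $x_{k,i}$ and exchanges one message with each neighbor. The vectors $(x_{1,i},\dots,x_{N,i})$ are i.i.d. over time, but their components may be dependent.

Node $k$ has a cost $J_k$ on $\mathbb R^M$ and a deterministic starting point $w_{k,0}$. It can evaluate an unbiased stochastic gradient

$$g_k(w,x_{k,i})=\nabla J_k(w)+v_{k,i}(w)$$

at points $w$ of its choice. The costs have a common minimizer $w^o$, and performance is measured by

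$$\mathrm{KL}_k(w)=J_k(w)-J_k(w^o).$$

When $J_k$ is a regularized expected negative log-likelihood, this is the regularized KL divergence of [1].

**Assumption 1 (Gradient noise).** *For some $\alpha$, $\mathbb E|v_{k,i}(w)|^2\le\alpha(1+|w-w^o|^2)$. Moreover,*

$$\omega_k(w)\triangleq\mathbb E|v_{k,i}(w)-v_{k,i}(w^o)|^2\to0\quad\text{as }w\to w^o,$$

*and the covariance $R$ of $v_i=\mathrm{col}\{v_{k,i}(w^o)\}$ is nonsingular.*

**Assumption 2 (Costs).** *Each $J_k$ is twice continuously differentiable, with $I\le\nabla^2J_k\le\Lambda I$.*

The lower bound $I$ is a normalization, obtained by rescaling all costs by one factor.

**Assumption 3 (Network).** *The communication graph is strongly connected and has diameter $D$.*

The next assumption is needed only for the finite-time bound.

**Assumption 4 (Uniform bounds).** *There is a $K\ge1$ such that each $\nabla^2J_k$ is $K$-Lipschitz, $|w_{k,0}-w^o|\le K$, and*

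$$\|v_{k,i}(w^o)\|_4\le K,\qquad\|v_{k,i}(w)-v_{k,i}(w')\|_4\le K|w-w'|,$$

$$R\ge I/K,\qquad\mathbb E\big[|v_i|^2v_iv_i^{\mathsf T}\big]\le KN\,R.$$

The last inequality holds, with $K$ independent of $N$, when each $v_{k,i}(w^o)$ is uniformly bounded, as in logistic regression with bounded features. It also holds for jointly Gaussian noise of bounded variance, where its left side equals $\mathrm{Tr}(R)R+2R^2$. Strong correlation is allowed, since $|R|$ may be of order $N$.

Let $H_k=\nabla^2J_k(w^o)$ and $\mathcal H=\mathrm{diag}\{H_k\}$, and define

$$S=\mathcal H^{-1}R\mathcal H^{-1},\qquad\Sigma=(\mathcal I^{\mathsf T}S^{-1}\mathcal I)^{-1},\qquad V_k=\tfrac12\mathrm{Tr}(H_k\Sigma).\tag{2}$$

The matrix $S$ is the joint covariance of the local Newton steps at $w^o$. We will combine these steps using weights $P=\mathrm{col}\{P_k\}$ with $\mathcal I^{\mathsf T}P=I_M$. For any such $P$, the matrix $P^o=S^{-1}\mathcal I\Sigma$ satisfies

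$$(P-P^o)^{\mathsf T}SP^o=0,\qquad P^{\mathsf T}SP=\Sigma+(P-P^o)^{\mathsf T}S(P-P^o).\tag{3}$$

Thus $P^o$ is optimal. The task is to learn it without forming $S$.

**Network sums.** The nodes communicate only to compute sums. Fix a root, a shortest-path tree into it, and a shortest-path tree out of it. To sum items available at time $i$, a node at depth $h$ of the first tree adds its item to its children's partial sums and forwards the result at time $i+D-h$. The total is then relayed along the second tree, and all nodes know it by time $i+2D$. A new sum can start at every iteration, so a list of $n$ items is summed within $n+2D$ iterations. Each of our items has at most $M^2$ entries.

**Parameters.** The nodes know $N$, $D$, $\Lambda$, and their positions in the trees. Set

$$r=\lceil(D^2N\log N)^{1/5}\rceil,\qquad T_0=\big\lceil8\sqrt{N\log N/r}\,\big\rceil,$$

$$b=\lceil4N/T_0\rceil+r+D,\qquad m_0=10bT_0+2r^2.$$

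Time is divided into epochs $s=0,1,\dots$ of lengths $m_s=2^sm_0$. Epoch $s$ uses

$$t_s=2^{s/3},\qquad T_s=2^sT_0,\qquad B_s=Nt_s,\qquad\kappa_s=T_s^2/t_s.$$

We drop the subscript $s$ when the epoch is fixed.

---

**Algorithm 1 (Aggregation with learned weights).** In epoch $s$, three tasks run in parallel on the same samples.

**[Pilot, $s\ge0$]** Starting from $w_{k,0}$, node $k$ uses the first $m/2$ samples of the epoch to run

$$\theta\leftarrow\theta-\frac{g_k(\theta,x)}{j+\Lambda},\qquad j=1,\dots,m/2.$$

It then freezes $\theta$. Over the other $m/2$ samples, it averages the matrix whose $l$-th column is $\sqrt m\,[g_k(\theta+e_l/\sqrt m,x)-g_k(\theta,x)]$. It projects this average, in Frobenius norm, onto the symmetric matrices between $I$ and $\Lambda I$. The results are the pilot $(\theta_k,\hat H_k)$ **used in epoch $s+1$**. Write $\hat{\mathcal H}=\mathrm{diag}\{\hat H_k\}$.

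**[Training, $s\ge1$]** A *probe* $u$ is formed from a fresh pair of iterations $j,j+1$:

$$d=\tfrac1{\sqrt2}\mathrm{col}\{g_k(\theta_k,x_{k,j})-g_k(\theta_k,x_{k,j+1})\},\qquad u=\min\{1,\sqrt B/|d|\}\,\hat{\mathcal H}^{-1}d.$$

From the first $r$ probes, form the sketch

$$U=\sqrt{2/(\kappa r)}\,[u_1\cdots u_r],\qquad\Xi=[\mathcal I\ \ U],\qquad\Gamma=\Xi^{\mathsf T}\Xi+\mathrm{diag}\{0_M,I_r\}.$$

Set $Q_0=Z_0=\Xi\Gamma^{-1}\mathrm{col}\{I_M,0\}$. For $l=1,\dots,T$, take $b$ new probes, put $\beta_l=2/(l+1)$, and compute

$$\begin{aligned}Y_l&=(1-\beta_l)Q_{l-1}+\beta_lZ_{l-1},&G_l&=\tfrac1b\textstyle\sum_uuu^{\mathsf T}Y_l,\\Z_l&=Z_{l-1}-\tfrac l{2\kappa}\big(G_l-\Xi\Gamma^{-1}\Xi^{\mathsf T}G_l\big),\quad&Q_l&=(1-\beta_l)Q_{l-1}+\beta_lZ_l.\end{aligned}\tag{4}$$

Let $P=Q_T$ if $|Q_T|_F^2\le B$, and $P=\mathcal I/N$ otherwise. These weights are **used in epoch $s+2$**.

**[Aggregation, $s\ge3$]** At iteration $j$, node $k$ forms $\psi_{k,j}=\theta_k-\hat H_k^{-1}g_k(\theta_k,x_{k,j})$, and the network sums $P_k^{\mathsf T}\psi_{k,j}$ over $k$. Let $\bar w_i$ be the average of these sums over $7m_0<j\le i-2D$. At iteration $i$, node $k$ outputs

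$$w_{k,i}=\begin{cases}\bar w_i,&|\bar w_i-\theta_k|\le1/t,\\\theta_k,&\text{otherwise.}\end{cases}\tag{5}$$

Before $\bar w_i$ is defined, it outputs $w_{k,0}$.

---

Node $k$ holds only the $k$-th block row of $u,\Xi,Y_l,G_l,Z_l,Q_l$. The matrix $\Gamma$ is invertible because its quadratic form at $(x,y)$ is $|\mathcal Ix+Uy|^2+|y|^2$.

The training fits in its epoch. Forming $\Gamma$ takes at most $r^2+3r+4D\le r^2+4b$ iterations. A step of (4) sums $|d|^2$ and $d^{\mathsf T}\hat{\mathcal H}^{-1}Y_l$ for each probe, and then the $r+1$ items that make up $\Xi^{\mathsf T}G_l$. This takes at most $2b+r+1+4D\le6b$ iterations, and $r^2+4b+6bT_s\le m_s$. The value $|Q_T|_F^2$ is summed in the following epoch. Each link therefore carries $O(M^2)$ numbers per iteration, as in [3], [4].

## 3. ASYMPTOTIC AND FINITE-TIME BEHAVIOR OF THE KL DIVERGENCE

Define

$$L=N+D^{4/5}(N\log N)^{2/5}.$$

The parameters satisfy $r^2+DT_0=O(L)$ and, since $D<N$, $rT_0=O(N)$. Hence $N\le m_0=O(L)$, with an absolute constant.

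**Theorem 1 (Optimal KL divergence at every node).** *Let Assumptions 1–3 hold, and run Algorithm 1.*

*(a) For every node $k$,*

$$\lim_{i\to\infty}i\,\mathbb E\,\mathrm{KL}_k(w_{k,i})=V_k,\qquad\sqrt i\,(w_{k,i}-w^o)\Rightarrow\mathcal N(0,\Sigma).$$

*(b) If Assumption 4 also holds, then for every node $k$ and every $i\ge16m_0$,*

$$\mathbb E\,\mathrm{KL}_k(w_{k,i})\le\frac{V_k}i\left(1+C\Big(\frac Li\Big)^{1/3}\right),\tag{6}$$

*where $C$ depends only on $K$, $\Lambda$, and $M$.*

*Proof.* See Appendices A–C. ∎

To compare with [1], suppose that the noises are uncorrelated and the Hessians are equal. Taking $P_k=p_kI$ in (3) gives

$$V_k\le\frac12\sum_{\ell=1}^Np_\ell^2\sum_{m=1}^M\frac{\phi_m^{\mathsf T}R_\ell\phi_m}{\lambda_m}\le V_{\rm diff}$$

for every admissible $p$ and $\mu$. The second inequality follows from $(\lambda_m\mu-1)^2\ge0$, and it is strict unless the Hessian equals $I/\mu$. Section 4 shows that under dependence the gain over diffusion can be of order $N$.

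Part (a) and Gaussian concentration also give $i\,\mathrm{KL}_k(w_{k,i})\le V_k(1+\sqrt{2\log(1/\epsilon)})^2$ with limiting probability at least $1-\epsilon$. The corresponding bound in [1] grows as $1/\epsilon$.

The next result applies to all estimators that see the entire network's data up to time $i$.

**Theorem 2 (Lower bounds).**

*(a) For any positive definite $H_1,\dots,H_N$ and $R$, there is a Gaussian linear model with these Hessians and this noise covariance in which every estimator $\hat w$, even one that knows them, satisfies*

$$\sup_{w^o\in[-1,1]^M}\mathbb E\,\mathrm{KL}_k(\hat w)\ge\tfrac12\mathrm{Tr}\big(H_k(i\Sigma^{-1}+\pi^2I)^{-1}\big)=(1-o(1))\frac{V_k}i.$$

*(b) Let $1\le i\le(N-1)/4$. There is a family of Gaussian models satisfying Assumptions 1, 2, and 4 with $M=\Lambda=1$, $K=27$, and $V_k=1/(2N)$, such that every estimator satisfies, on some member of the family,*

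$$\mathbb E\,\mathrm{KL}_k(\hat w)\ge\frac N{90\,i}\cdot\frac{V_k}i.$$

*Proof.* See Appendix D. ∎

By part (b), no method can guarantee a divergence of $2V_k/i$ before iteration $N/180$. This is a minimax counterpart of the sample-size rule of Reed, Mallett, and Brennan [21]. By (6), Algorithm 1 gives this guarantee after $O(L)$ iterations, and $L\le2N$ when $D\le N^{3/4}/\sqrt{\log N}$. The optimal transient time is therefore $\Theta(N)$ on all such networks, including square grids and expanders.

For larger diameters, a gap remains between our upper and lower bounds. It is at most a factor of order $N^{1/5}(\log N)^{2/5}$, and we do not know the exact order there. The exponents in $L$ balance two costs: the sketch takes about $r^2$ iterations, and it leaves about $\sqrt{N\log N/r}$ training steps, each with latency of order $D$.

The improvement has a price. Unlike diffusion, Algorithm 1 uses fixed spanning trees, matrix-valued messages, storage for $\Gamma$, and up to $M+2$ gradient evaluations per sample.

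## 4. A WORKED EXAMPLE

Let $N$ be even and $M=1$. Node $k$ observes

$$x_{k,i}=w^o+a_kf_i+\sqrt{1-a_k^2}\;n_{k,i},$$

where the $f_i$ and $n_{k,i}$ are independent standard normal variables. Take $a_k=0.4$ at half of the nodes and $a_k=0.8$ at the others. Each node sees $\mathcal N(w^o,1)$ data, so $g_k(w,x)=w-x$ and $\mathrm{KL}_k(w)=(w-w^o)^2/2$. No statistic of a single node reveals the dependence.

Run diffusion with any deterministic step-sizes and nonnegative left-stochastic combination matrices, from the common starting point $w^o+1$. Unrolling the recursion gives

$$w_{k,i}-w^o=c_0+\sum_{j=1}^ic_j\sum_{\ell=1}^N\pi_{j\ell}(x_{\ell,j}-w^o),$$

where $\sum_{j=0}^ic_j=1$ and each $\pi_j$ is a probability vector. The inner sums are independent. Each has variance at least $0.16$ because of the common term $f_j$. Therefore

$$\mathbb E\,\mathrm{KL}_k(w_{k,i})\ge0.08\sum_{j=0}^ic_j^2\ge\frac{0.08}{i+1}\qquad\text{[diffusion]},$$

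however large the network is.

Now give weight $4/N$ to the nodes with $a_k=0.4$ and weight $-2/N$ to the others. These weights sum to one and cancel $f_i$, so (3) gives $\Sigma\le10/N$. Assumption 4 holds with an absolute constant. Without being told the $a_k$, Algorithm 1 thus achieves, for $i\ge16m_0$,

$$\mathbb E\,\mathrm{KL}_k(w_{k,i})\le\frac5{Ni}\big(1+C(L/i)^{1/3}\big)\qquad\text{[Algorithm 1]}.$$

## APPENDIX A. THE PILOTS

We prove both parts of Theorem 1 together. In *case (a)*, constants $C$ may depend on the whole problem, including $N$, but not on time. In *case (b)*, they depend only on $K,\Lambda,M$. In both cases $S\ge I/C$ and $\sigma^2\triangleq\max_k\mathbb E|v_{k,i}(w^o)|^2\le C$. We also use $m_s\ge Nt_s^3$.

For the pilot used in epoch $s$, define

$$\delta_v^2=\sum_k\omega_k(\theta_k),\qquad\delta_s=\delta_v+\sigma\Big(\sum_k|\hat H_k-H_k|^2\Big)^{1/2},$$

$$\rho_s=\mathrm{col}\{\theta_k-\hat H_k^{-1}\nabla J_k(\theta_k)-w^o\}.$$

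**Lemma 1.** *In case (a), the variables $m_s|\theta_k-w^o|^2$ are uniformly integrable, $\|\delta_s\|_2\to0$, and $\|\rho_s\|_2=o(m_s^{-1/2})$. In case (b),*

$$\|\theta_k-w^o\|_4\le\frac C{\sqrt{m_s}},\qquad\|\delta_s\|_4\le C\sqrt{\frac N{m_s}},\qquad\|\rho_s\|_2\le\frac{C\sqrt N}{m_s}.$$

*Proof.* If $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_p^2\le\|X\|_p^2+4\|Y\|_p^2,\qquad p\in\{2,4\}.\tag{7}$$

For $p=4$, expansion gives $\mathbb E|X+Y|^4\le\mathbb E[|X|^4+8|X|^2|Y|^2+3|Y|^4]$, and (7) follows by Cauchy–Schwarz.

Fix a node, and let $\theta^{(j)}$ be its $j$-th gradient iterate. The error $y_j=\theta^{(j)}-w^o$ obeys

$$y_j=\Big(I-\frac{\bar H_j}{j+\Lambda}\Big)y_{j-1}-\frac{n_j}{j+\Lambda},\tag{8}$$

where $I\le\bar H_j\le\Lambda I$ is predictable and $n_j$ is the gradient noise. By (7), every solution of (8) driven by martingale differences satisfies

$$(j+\Lambda)^2\|y_j\|_p^2\le(j+\Lambda-1)^2\|y_{j-1}\|_p^2+4\|n_j\|_p^2.\tag{9}$$

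For the actual noise, $\|n_j\|_p^2\le C(1+\|y_{j-1}\|_p^2)$, with $p=2$ in case (a) and $p=4$ in case (b). Since $\prod_j(1+C/j^2)<\infty$, we obtain $\|y_j\|_p^2\le C/j$. Assumption 1 then gives $\mathbb E\,\omega_k(\theta^{(j)})\to0$.

For uniform integrability, fix $\epsilon>0$. Split the noise at $w^o$ into a bounded centered part and a centered part of $L^2$ norm at most $\epsilon$. Write $y_j=y_j'+y_j''$, where $y_j'$ solves (8) from $y_0$ with the same $\bar H_j$, driven by the bounded part alone. By (9), $\sup_jj^2\mathbb E|y_j'|^4<\infty$ and $\limsup_jj\,\mathbb E|y_j''|^2\le4\epsilon^2$. Since $\epsilon$ is arbitrary, $j|y_j|^2$ is uniformly integrable.

Now let $m=m_{s-1}$. Before projection, column $l$ of the Hessian estimate is

$$\int_0^1\nabla^2J_k(\theta_k+\tau e_l/\sqrt m)\,e_l\,d\tau$$

plus an average of $m/2$ conditionally independent centered vectors. The conditional second moment of this average is at most $4\omega_k(\theta_k+e_l/\sqrt m)+4\omega_k(\theta_k)$. In case (b), (7) bounds its $L^4$ norm by $C/\sqrt m$. Projection does not increase the Frobenius distance to $H_k$. Thus the bounded matrices $\hat H_k$ converge in probability to $H_k$, and in case (b), $\|\hat H_k-H_k\|_4\le C/\sqrt m$. The claims on $\delta_s$ follow by summing over $k$ and using Minkowski's inequality.

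Finally, block $k$ of $\rho_s$ equals $\hat H_k^{-1}(\hat H_k-\bar H)(\theta_k-w^o)$, where $\bar H$ is the mean Hessian on the segment from $w^o$ to $\theta_k$. The factor $\hat H_k-\bar H$ is bounded and tends to zero in probability, so uniform integrability proves case (a). In case (b), this factor has $L^4$ norm at most $C/\sqrt m$, and Cauchy–Schwarz finishes the proof. ∎

## APPENDIX B. THE WEIGHTS

Fix an epoch $s\ge1$ and a vector $c\in\mathbb R^M$. No constant below depends on $c$. Put

$$F(q)=q^{\mathsf T}Sq,\qquad q^o=P^oc,\qquad F^o=F(q^o)=c^{\mathsf T}\Sigma c.$$

Since $S\ge I/C$ and $c=\mathcal I^{\mathsf T}q^o$,

$$|q|^2\le CF(q)\ \text{ for all }q,\qquad|c|^2\le CNF^o.\tag{10}$$

Let $\mathbb E'$ denote expectation given the pilot. Under this conditioning the probes are i.i.d., with $|u|^2\le B$. Define

$$\hat S=\mathbb E'uu^{\mathsf T},\qquad\hat F(q)=q^{\mathsf T}\hat Sq,\qquad W=I+UU^{\mathsf T},\qquad\hat q=Q_Tc,$$

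and let $\mathcal A$ be the event $\{\hat S\le\kappa W\}$.

**Lemma 2.** *We have $\mathbb P(\mathcal A^c)\le MN^{1-4t^4}$. With an absolute constant $C$,*

$$\mathbb E'[\hat F(\hat q)1_{\mathcal A}]\le\hat F(q^o)+\frac Ct\big(|q^o|^2+\hat F(q^o)\big),\tag{11}$$

$$\mathbb E'[|\hat q|^21_{\mathcal A}]\le C\big(|q^o|^2+t\hat F(q^o)\big).\tag{12}$$

*Proof. The sketch.* If $\kappa\ge B$, then $\mathcal A$ always holds. Otherwise we use the matrix Chernoff bound [22]: independent $n\times n$ matrices with $0\le X_j\le aI$ and $\mathbb EX_j=I$ satisfy

$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_{j=1}^rX_j\Big)\le r/2\Big\}\le ne^{-r/(8a)}.$$

Apply it conditionally, with $a=2B/\kappa$ and

$$X_j=(\hat S+\kappa I)^{-1/2}(u_ju_j^{\mathsf T}+\kappa I)(\hat S+\kappa I)^{-1/2}.$$

The inequality $\sum_jX_j\ge(r/2)I$ is equivalent to $\hat S\le\kappa W$. The probability bound follows from $r\kappa/(16B)\ge4t^4\log N$.

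*The geometry.* Let $h=g-\Xi\Gamma^{-1}\Xi^{\mathsf T}g$, and write $\Gamma^{-1}\Xi^{\mathsf T}g=\mathrm{col}\{\zeta_1,\zeta_2\}$. Then $\mathcal I^{\mathsf T}h=0$ and $U^{\mathsf T}h=\zeta_2$, so $Wh=g-\mathcal I\zeta_1$. Consequently,

$$h^{\mathsf T}Wx=g^{\mathsf T}x\ \text{ whenever }\mathcal I^{\mathsf T}x=0,\qquad|h|_W\le|g|.\tag{13}$$

In the same way, $z_0=Z_0c$ satisfies $\mathcal I^{\mathsf T}z_0=c$, and $Wz_0$ lies in the range of $\mathcal I$. Thus $z_0$ is $W$-orthogonal to $q^o-z_0$, which gives $|z_0-q^o|_W\le|q^o|_W$. All iterates satisfy the constraint, so $\mathcal I^{\mathsf T}P=I_M$.

*One step.* Condition also on a sketch in $\mathcal A$. Let $q_l,y_l,z_l,g_l$ be the matrices in (4) multiplied by $c$. Let $h_l$ correspond to $g_l$ as above, and let $\bar h_l$ be its mean given the past. Put

$$a_l=\frac l{2\kappa},\qquad A_l=\frac{l(l+1)}{4\kappa},\qquad\Psi_l=A_l\hat F(q_l)+|z_l-q^o|_W^2.$$

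Then $A_l=A_{l-1}+a_l$, $\beta_l=a_l/A_l$, $a_l^2/A_l\le1/\kappa$, and $q_l=y_l-\beta_la_lh_l$. Using (13) and $\hat S\le\kappa W$,

$$A_l\hat F(q_l)\le A_l\hat F(y_l)-2a_l^2\bar h_l^{\mathsf T}Wh_l+a_l^2|h_l|_W^2,$$

$$|z_l-q^o|_W^2=|z_{l-1}-q^o|_W^2-2a_lg_l^{\mathsf T}(z_{l-1}-q^o)+a_l^2|h_l|_W^2.$$

Introduce the nonnegative quantities

$$\Theta=A_{l-1}\hat F(q_{l-1})+a_l\hat F(q^o),\qquad\Delta=A_{l-1}\hat F(q_{l-1}-y_l)+a_l\hat F(q^o-y_l).$$

Since $A_ly_l=A_{l-1}q_{l-1}+a_lz_{l-1}$, expanding the squares gives

$$A_l\hat F(y_l)-2a_l(\hat Sy_l)^{\mathsf T}(z_{l-1}-q^o)=\Theta-\Delta.$$

Write $\mathbb E_l$ for expectation over the $l$-th batch. The preceding displays yield

$$\mathbb E_l\Psi_l\le\Theta-\Delta+|z_{l-1}-q^o|_W^2+2a_l^2\,\mathbb E_l|h_l-\bar h_l|_W^2.$$

By (13),

$$\mathbb E_l|h_l-\bar h_l|_W^2\le\mathbb E_l|g_l-\hat Sy_l|^2\le(B/b)\hat F(y_l).$$

Also $A_l\hat F(y_l)\le2(\Theta+\Delta)$. The variance term is therefore at most $\nu(\Theta+\Delta)$, where $\nu=4B/(\kappa b)$. Because $bT\ge4Nt^3$, we have $\nu T\le1/t$, and in particular $\nu\le1$. Hence

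$$\mathbb E_l\Psi_l\le(1+\nu)\big(\Psi_{l-1}+a_l\hat F(q^o)\big).$$

*Conclusion.* By induction, for $l\le T$ the mean of $\Psi_l$ given the pilot and the sketch is at most

$$e^{1/t}\big(|q^o|_W^2+A_l\hat F(q^o)\big).$$

Now use $t/4\le A_T\le t/2$ and $\mathbb E'|q^o|_W^2=|q^o|^2+2\hat F(q^o)/\kappa$, where $\kappa\ge1$. The first term of $\Psi_T$ gives (11). The second terms of the $\Psi_l$ give (12), since $W\ge I$ and $q_T$ is a fixed convex combination of the $z_l$. ∎

**Lemma 3.** *The weights trained in epoch $s$ satisfy $\mathbb EF(Pc)\le(1+\epsilon_s)F^o$. In case (a), $\epsilon_s\to0$. In case (b), $\epsilon_s\le C/t_s$.*

*Proof. Clipping.* Let $d^o$ be the vector $d$ computed with every $\theta_k$ replaced by $w^o$. Its covariance is $R$. Let a tilde denote projection onto the ball of radius $\sqrt B$, and put $R_s=\mathbb E\,\tilde d^o\tilde d^{o\mathsf T}$. Then $0<R_s\uparrow R$. So the smallest $\gamma_s$ with $R\le(1+\gamma_s)R_s$ decreases to zero.

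In case (b), $\mathbb E[|d^o|^2d^od^{o\mathsf T}]\le CNR$. Since $\min\{1,B/|d^o|^2\}\ge(1+|d^o|^2/B)^{-1}$, Cauchy–Schwarz gives

$$(x^{\mathsf T}Rx)^2\le(x^{\mathsf T}R_sx)\,\mathbb E\big[(x^{\mathsf T}d^o)^2(1+|d^o|^2/B)\big].$$

Therefore $\gamma_s\le C/t$ in case (b).

*Comparing $F$ and $\hat F$.* We have

$$u-\mathcal H^{-1}\tilde d^o=\hat{\mathcal H}^{-1}(\tilde d-\tilde d^o)+(\hat{\mathcal H}^{-1}-\mathcal H^{-1})\tilde d^o.$$

Projection is nonexpansive, so $\mathbb E'|\tilde d-\tilde d^o|^2\le\delta_v^2$. Also $|\hat H_k^{-1}-H_k^{-1}|\le|\hat H_k-H_k|$. The displayed vector thus has conditional $L^2$ norm at most $\delta=\delta_s$. For every $q$, it follows that

$$\sqrt{\hat F(q)}\le\sqrt{F(q)}+\delta|q|,\qquad\sqrt{F(q)}\le\sqrt{1+\gamma_s}\,\Big(\sqrt{\hat F(q)}+\delta|q|\Big).\tag{14}$$

In particular $\hat F(q^o)\le(1+C\delta)^2F^o$, and (11) gives

$$\mathbb E'[\hat F(\hat q)1_{\mathcal A}]\le(1+C/t)(1+C\delta)^2F^o.\tag{15}$$

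Let $\delta_*=\frac12\sqrt{\lambda_{\min}(R)/(1+\gamma_0)}$, so that $1/C\le\delta_*\le C$. Consider the event $\mathcal G=\{\delta_v\le\delta_*\}$. On $\mathcal G$,

$$\sqrt{\hat F(q)}\ge(2\delta_*-\delta_v)|\hat{\mathcal H}^{-1}q|\ge\delta_*|q|/\Lambda.$$

Use this inequality and (15) on $\mathcal G$. On $\mathcal G^c$, where $\delta>\delta_*$, use (12). Both give

$$\mathbb E'[|\hat q|^21_{\mathcal A}]\le C\big(1+\delta^2+t\delta^21_{\mathcal G^c}\big)F^o.\tag{16}$$

In case (b), Lemma 1 gives $\|\delta\|_4\le Ct^{-3/2}$. Hence $\mathbb E[\delta^2|\hat q|^21_{\mathcal A}]\le Ct^{-3}F^o$ by (16). Then (14), (15), and Minkowski's inequality yield

$$\mathbb E[F(\hat q)1_{\mathcal A}]\le(1+C/t)F^o.\tag{17}$$

In case (a), $\delta$ is bounded on $\mathcal G$ and $\|\delta\|_2\to0$. The same inequalities give $\mathbb E[F(\hat q)1_{\mathcal A\cap\mathcal G}]\le(1+o(1))F^o$. On $\mathcal G^c$, some $\theta_k$ lies outside a fixed neighborhood of $w^o$, so $\mathbb P(\mathcal G^c)\le C/m\le Ct^{-3}$. Moreover, (12) and $\hat F(q^o)\le B|q^o|^2$ give $\mathbb E'[F(\hat q)1_{\mathcal A}]\le Ct^2F^o$. Thus (17) holds in case (a) with $o(1)$ in place of $C/t$.

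*The final test.* Applying (10) and (17) to the coordinate vectors gives

$$\mathbb E[|Q_T|_F^21_{\mathcal A}]\le C\,\mathrm{Tr}\,\Sigma\le C.$$

Here we used $F^o\le F(\mathcal Ic/N)\le\sigma^2|c|^2$. So the event that $\mathcal A$ holds and $Q_T$ is rejected has probability at most $C/(Nt)$. On this event, $F(Pc)\le\sigma^2|c|^2\le CNF^o$. It therefore contributes at most $CF^o/t$.

Finally, we always have $F(Pc)\le\sigma^2NB|c|^2\le CN^3tF^o$. By Lemma 2 and $N\ge2$, the event $\mathcal A^c$ contributes at most $CtN^{4-4t^4}F^o\le CF^o/t$. ∎

## APPENDIX C. PROOF OF THEOREM 1

Let $i\ge16m_0$ lie in epoch $s$. Put $t=t_s$ and $n=i-2D-7m_0$. Then

$$i/2\le n\le i,\qquad i/2\le m_s\le2i,\qquad i/n\le1+Ct^{-3}.$$

*The aggregate.* For an iteration $j$ in epoch $\ell\ge3$, write

$$\mathrm{col}\{\psi_{k,j}\}=\mathcal Iw^o+\xi_j+\eta_j+\rho_\ell,\qquad\xi_j=-\mathcal H^{-1}v_j,$$

where $\eta_j=\mathcal H^{-1}v_j-\hat{\mathcal H}^{-1}\mathrm{col}\{v_{k,j}(\theta_k)\}$. Given the past, $\eta_j$ is centered and has second moment at most $\delta_\ell^2$.

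Let $q_j=Pc$ for the weights in use at time $j$. These weights depend only on the samples of epochs $\ell-3$ and $\ell-2$, while the current pilot depends only on epoch $\ell-1$. Hence $q_j$ is independent of $(\delta_\ell,\rho_\ell)$.

We have $n\,c^{\mathsf T}(\bar w_i-w^o)=X_1+X_2+X_3+X_4$, where

$$X_1=\sum_jq^{o\mathsf T}\xi_j,\quad X_2=\sum_j(q_j-q^o)^{\mathsf T}\xi_j,\quad X_3=\sum_jq_j^{\mathsf T}\eta_j,\quad X_4=\sum_jq_j^{\mathsf T}\rho_{\ell(j)}.$$

The first three are martingale sums. By (3), $\mathbb EX_1^2=nF^o$ and $\mathbb EX_1X_2=0$. Lemma 3, (3), (10), and the independence just noted give

$$\mathbb EX_2^2\le F^o\sum_{\ell=3}^sm_\ell\epsilon_{\ell-2},\qquad\mathbb EX_3^2\le CF^o\sum_{\ell=3}^sm_\ell\|\delta_\ell\|_2^2,$$

$$\|X_4\|_2\le C\sqrt{F^o}\sum_{\ell=3}^sm_\ell\|\rho_\ell\|_2.$$

In case (a), Lemmas 1 and 3 and the geometric growth of $m_\ell$ show that $X_2,X_3,X_4$ are $o(\sqrt n)$ in $L^2$. Since $X_1$ is an i.i.d. sum and $c$ is arbitrary,

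$$\sqrt i\,(\bar w_i-w^o)\Rightarrow\mathcal N(0,\Sigma),\qquad\tfrac i2\,\mathbb E|\bar w_i-w^o|_{H_k}^2\to V_k.\tag{18}$$

In case (b), the same lemmas give $\mathbb EX_2^2\le CnF^o/t$ and

$$\|X_3\|_2+\|X_4\|_2\le Cs\sqrt{NF^o}\le C\sqrt{nF^o}/t.$$

The last step uses $N/n\le Ct^{-3}$ and $s\le C\sqrt t$. Summing over the columns $c$ of $H_k^{1/2}$ yields

$$\tfrac i2\,\mathbb E|\bar w_i-w^o|_{H_k}^2\le(1+C/t)V_k.\tag{19}$$

*From the quadratic error to the divergence.* Let

$$\Omega=\Big\{|\theta_k-w^o|\le\frac1{(1+\sqrt\Lambda)\,t}\Big\}.$$

If $\Omega$ holds and (5) rejects $\bar w_i$, then $|\bar w_i-w^o|\ge\sqrt\Lambda\,|\theta_k-w^o|$. So on $\Omega$, in either branch of (5),

$$|w_{k,i}-w^o|_{H_k}\le|\bar w_i-w^o|_{H_k},\qquad|w_{k,i}-w^o|\le2/t.$$

On $\Omega^c$, we have $|w_{k,i}-w^o|\le(2+\sqrt\Lambda)|\theta_k-w^o|$. Let $\varpi$ be the supremum of $|\nabla^2J_k(w)-H_k|$ over $|w-w^o|\le2/t$. Taylor's formula and $H_k\ge I$ give

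$$\mathrm{KL}_k(w_{k,i})\le\frac{1+\varpi}2\,|\bar w_i-w^o|_{H_k}^2+C|\theta_k-w^o|^21_{\Omega^c}.\tag{20}$$

In case (b), $\varpi\le2K/t$. By Lemma 1, the mean of the last term is at most

$$Ct^2\,\mathbb E|\theta_k-w^o|^4\le\frac{Ct^2}{m_s^2}\le\frac C{tNi}\le\frac{CV_k}{ti},$$

where $V_k\ge1/(CN)$ follows from (10). Together with (19) and $1/t\le C(L/i)^{1/3}$, this proves (6).

In case (a), $\varpi\to0$. Since $m_s/t^2\to\infty$, uniform integrability shows that the last term of (20) has mean $o(1/i)$. Thus $\limsup_ii\,\mathbb E\,\mathrm{KL}_k(w_{k,i})\le V_k$.

Also, $|\bar w_i-\theta_k|=O_{\mathbb P}(i^{-1/2})$, whereas $1/t$ is of order $i^{-1/3}$. So $w_{k,i}=\bar w_i$ with probability tending to one, and the limit law in (18) holds for $w_{k,i}$. Taylor's formula and Fatou's lemma then give $\liminf_ii\,\mathbb E\,\mathrm{KL}_k(w_{k,i})\ge V_k$. ∎

## APPENDIX D. PROOF OF THEOREM 2

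We use the following form of the van Trees inequality [23]. Let $Y\sim\mathcal N(X\vartheta,C_0)$, with $X$ and $C_0$ known. Give the coordinates of $\vartheta$ independent priors with densities $\tau_l^{-1}\cos^2(\pi\vartheta_l/(2\tau_l))$ on $[-\tau_l,\tau_l]$. Then every estimator satisfies

$$\mathbb E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^{\mathsf T}\ge\big(X^{\mathsf T}C_0^{-1}X+\pi^2\,\mathrm{diag}\{\tau_l^{-2}\}\big)^{-1}.\tag{21}$$

*(a)* Take $\mathrm{col}\{x_{k,j}\}\sim\mathcal N(\mathcal H\mathcal Iw^o,R)$ and $g_k(w,x)=H_kw-x$. Then $\mathrm{KL}_k(w)=\frac12|w-w^o|_{H_k}^2$, and the information per iteration is $\Sigma^{-1}$. Apply (21) with all $\tau_l=1$.

*(b)* Let $p=4i$. The cosine vectors $\varphi_1,\dots,\varphi_{N-1}$, with entries

$$\varphi_l(k)=\sqrt{2/N}\cos\big(\pi l(k-\tfrac12)/N\big),$$

complete $\mathbb 1/\sqrt N$ to an orthonormal basis. Put $a_l=\sqrt{N/p}$ for $l\le p$ and $a_l=1$ otherwise. For $|w^o|\le1$ and $\gamma\in[-1/p,1/p]^p$, let the network observe

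$$x_j=\Big(w^o+\frac{z_{0,j}}{\sqrt N}+\sum_{l=1}^p\gamma_lz_{l,j}\Big)\mathbb 1+\sum_{l=1}^{N-1}a_lz_{l,j}\varphi_l,$$

where the $z_{l,j}$ are independent standard normal variables. Take $g_k(w,x)=w-x$ and $w_{k,0}=0$.

In the chosen basis, $R=A\,\mathrm{diag}\{1,a_1^2,\dots,a_{N-1}^2\}A^{\mathsf T}$. Here $A$ is the identity with its first row replaced by $(1,\sqrt p\,\gamma^{\mathsf T},0)$. Since $|\sqrt p\,\gamma|\le1$, we have $|A^{-1}|\le2$, and so $R\ge I/4$. The matrix $A$ fixes the first basis vector, so $\mathbb 1^{\mathsf T}R^{-1}\mathbb 1=N$ and $V_k=1/(2N)$. Each node's variance is at most

$$2\Big(\frac1N+\frac1p\Big)+\frac4N\sum_la_l^2\le9.$$

Assumption 4 therefore holds with $K=27$.

Observing the data is equivalent to observing the $z_{l,j}$ with $l\ge1$, whose law is free of the parameters, together with

$$Y\sim\mathcal N(w^o\mathbb 1+Z\gamma,\ I_i/N).$$

Here $Z$ is the $i\times p$ matrix with entries $z_{l,j}$. Apply (21) conditionally on those variables, with $\vartheta=(w^o,\gamma)$ and $\tau=(1,1/p,\dots,1/p)$. Taking a Schur complement shows that the conditional Bayes risk for $w^o$ is at least the reciprocal of

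$$\pi^2+\mathbb 1^{\mathsf T}\Big(\frac{I_i}N+\frac{ZZ^{\mathsf T}}{\pi^2p^2}\Big)^{-1}\mathbb 1\le\pi^2+\pi^2p^2\,\mathbb 1^{\mathsf T}(ZZ^{\mathsf T})^{-1}\mathbb 1.$$

The inverse Wishart mean is $\mathbb E(ZZ^{\mathsf T})^{-1}=I_i/(p-i-1)$. The right side thus has mean

$$\pi^2+\frac{16\pi^2i^3}{3i-1}\le9\pi^2i^2<90\,i^2.$$

By Jensen's inequality, the Bayes risk for $\mathrm{KL}_k(\hat w)=(\hat w-w^o)^2/2$ exceeds $1/(180i^2)$. This number equals $\frac N{90i}\cdot\frac{V_k}i$, and some member of the family has at least this risk. ∎
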